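# Optimality of Accelerated Sketching among All Adaptive Linear Measurement Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Many optimization methods replace the gradient by a few scalars, such as function values, directional derivatives, or sketches. With acceleration, they minimize a $d$-dimensional quadratic of condition number $\kappa$ to accuracy $\epsilon$ using $O(d\sqrt\kappa\log(1/\epsilon))$ scalars. Whether a better adaptive choice of scalars can lower this count has remained unresolved, because lower bounds for gradient queries lack the factor $d$. We show that the count is optimal in high dimension. Every randomized algorithm that makes exact, adaptively chosen linear measurements of the Hessian needs $\Omega(d\sqrt\kappa\log(1/\epsilon))$ measurements, provided $\kappa$ exceeds a constant and $d\gtrsim\kappa^7\log(1/\epsilon)$. No span, memory, or precision restriction is imposed. The result also determines, in high dimension, the randomized complexity of smooth convex minimization from exact function values. For indefinite systems and quadratic saddle-point problems, we obtain the tight bound $\Omega(d\kappa\log(1/\epsilon))$. The proof rests on an identity for the posterior variance of the solution that holds after an arbitrary sequence of measurements.

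## 1 Introduction

This paper concerns the quadratic problem
$$
\min_{x\in\mathbb R^d} f(x)=\tfrac12x^\top Hx-b^\top x,\qquad I\preceq H\preceq\kappa I, \tag{1}
$$
with minimizer $x^\star=H^{-1}b$. It describes least squares and ridge regression, and it is the subproblem of every Newton method. We call $\hat x$ an *$\epsilon$-solution* if $\|\hat x-x^\star\|\le\epsilon\|x^\star\|$.

The gradient complexity of (1) is known. Chebyshev iteration finds an $\epsilon$-solution with $O(\sqrt\kappa\log(1/\epsilon))$ gradients, and Nemirovski and Yudin (1983) showed that deterministic algorithms cannot do better. For randomized algorithms, Simchowitz (2018) and Braverman et al. (2020) obtained the dependence on $\kappa$, the latter up to logarithms. Dereziński et al. (2026) proved the full bound $\Omega(\sqrt\kappa\log(1/\epsilon))$, together with $\Omega(\kappa\log(1/\epsilon))$ matrix-vector products for general systems.

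A gradient consists of $d$ numbers, and many methods request far fewer per step. Examples are accelerated coordinate descent (Nesterov, 2012; Lee and Sidford, 2013), accelerated random search (Nesterov and Spokoiny, 2017), and accelerated sketch-and-project and subspace methods (Gower et al., 2018; Omiya et al., 2026). Training without backpropagation uses the same kind of information (Baydin et al., 2022; Malladi et al., 2023). On problem (1), each requested number is a *linear measurement* $\langle A,H\rangle$, up to a known constant. The best worst-case guarantees of these methods are of order $d\sqrt\kappa\log(1/\epsilon)$ measurements, which is what full gradients would consume.

Existing lower bounds do not explain this product. A function value or directional derivative of (1) can be computed from one gradient, so gradient lower bounds apply to these queries, but without the factor $d$. The dimension-dependent bounds of Jamieson et al. (2012), Shamir (2013), and Duchi et al. (2015) rely on stochastic observations. Bounds for coordinate methods restrict the update rule (Arjevani and Shamir, 2016; Hannah et al., 2019). Recent bounds for exact function values, such as that of Kerger (2026) for deterministic algorithms and Lipschitz objectives, use non-quadratic functions. Scalar matrix queries have been studied for other tasks (Rashtchian et al., 2020), including the number of adaptive rounds needed for matrix recovery (Kacham and Woodruff, 2023). We know of no bound of the product form for unrestricted randomized algorithms on (1), even when the queries are function values. This leaves the following question:

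*Can adaptively chosen linear measurements solve a quadratic problem from asymptotically fewer numbers than accelerated sketching uses?*

We show that they cannot. There is a universal constant $C$ such that, for $\kappa\ge C$, $\epsilon\le1/4$, and $d\ge C\kappa^7\log(1/\epsilon)$, the number of measurements needed to find an $\epsilon$-solution with probability $2/3$ is
$$
\Theta\big(d\sqrt\kappa\,\log(1/\epsilon)\big). \tag{2}
$$
The analysis covers two further settings.

**(a)** For $L$-smooth convex functions with a minimizer of norm at most $D$, the optimal error after $N$ exact function values is $\Theta(LD^2d^2/N^2)$ when $d\le N\le c\,d^{15/14}$. Thus the rate of Nesterov and Spokoiny (2017) is optimal among randomized algorithms in this range.

**(b)** For indefinite systems and strongly convex-concave quadratics, the complexity is $\Theta(d\kappa\log(1/\epsilon))$. A matrix-vector product consists of $d$ measurements, so this recovers the order of the bound of Dereziński et al. (2026) against a larger class of algorithms. Our dimension is logarithmic in $1/\epsilon$ rather than polynomial, although their constants are much sharper.

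**Technical challenges.** **First**, it does not suffice to hide a low-dimensional hard quadratic by a random rotation. In high dimension, such an instance can be solved from $(1+o(1))d$ measurements (Proposition 4.6). We use a full-rank Gaussian matrix instead.

**Second**, matrix-vector lower bounds exploit the fact that the matrix remains unexplored on the orthogonal complement of the queries. General measurements need not leave any such subspace. We track a matrix $\Gamma_t$ that records how uncertain each matrix-vector product still is. We then relate the posterior variance of the solution to the $\Gamma_t$-norm of its posterior mean (Lemma 3.4).

**Third**, this relation has an error that is only polynomially small in $d$. To reach exponentially small $\epsilon$, we periodically reveal a residual and restart the analysis with that residual as the right-hand side.

Two ingredients are standard. Conditioning a Gaussian matrix on adaptive queries appears in Bolthausen (2014) and Simchowitz et al. (2018). Resolvent equations are derived by Gaussian integration by parts and the Poincaré inequality in Pastur (2005) and Haagerup and Thorbjørnsen (2005); see Ajanki et al. (2019) and Bandeira et al. (2023) for correlated ensembles. We apply this derivation to the posterior law and turn it into a limit on the speed of any algorithm. The restart is a form of classical iterative refinement.

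**Theoretical roadmap.** Section 2 defines the model and the hard instance. Section 3 studies the posterior and proves the variance identity (Lemmas 3.2–3.5). Section 4 bounds the progress in one epoch (Lemma 4.1), chains the epochs (Theorem 4.2), and derives the complexity bounds. All proofs are in the appendix.

**Notation.** The space $\mathbb S^d$ of real symmetric matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the norm $\|\cdot\|_F$. Lipschitz constants on $\mathbb S^d$ refer to this norm. The Euclidean and operator norms are written $\|\cdot\|$, and $u^*$ is the conjugate transpose. A bar always denotes a conditional mean.

## 2 Adaptive Measurements and the Hard Instance

### 2.1 Measurement model

**Definition 2.1.** An *$N$-measurement algorithm* knows $b$ and has an independent random seed. At step $t=1,\dots,N$, it selects $A_t\in\mathbb S^d$ and receives the exact value $\langle A_t,H\rangle$. It then outputs $\hat x$. Each choice is a measurable function of $b$, the seed, and the earlier answers.

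A function value or directional derivative costs one measurement. For $S\in\mathbb R^{d\times s}$, the sketched gradient $S^\top\nabla f(x)$ costs $s$ measurements and the sketched Hessian $S^\top HS$ costs $s(s+1)/2$. A gradient costs $d$. The matrices $A_t$ may have any rank, and computation is free.

### 2.2 Shifted Gaussian matrices

Let $W$ be a Gaussian orthogonal ensemble matrix, normalized so that $\sqrt{d/2}\,W$ is a standard Gaussian vector in $\mathbb S^d$. We use the bound (Davidson and Szarek, 2001, Theorem II.11)
$$
\mathbb P(\|W\|>2+m)\le2e^{-dm^2/4},\qquad m>0. \tag{3}
$$
Our Hessians are known affine functions of $W$. Hence it suffices to consider algorithms that measure $W$ and estimate
$$
x^\star=(z_0I-W)^{-1}b,
$$
where $b$ is a fixed real unit vector. A real shift $z_0>2$ gives a convex problem, and an imaginary shift gives a saddle-point problem.

To have a bounded resolvent for every $W$, we work with a nearby point $z=a+\mathrm i\eta$, where $\eta>0$. Define
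$$
R=(zI-W)^{-1},\qquad g=\tfrac1d\,\mathbb E\operatorname{tr}R,\qquad \theta=\tfrac1d\,\mathbb E\operatorname{tr}(R^*R).
$$
Orthogonal invariance, the spectral theorem, and the resolvent identity give
$$
\mathbb ER=gI,\quad \operatorname{Im}g=-\eta\theta,\quad \|R\|\le\eta^{-1},\quad \|R(W)-R(W')\|_F\le\eta^{-2}\|W-W'\|_F. \tag{4}
$$
We will show that each constant-factor reduction of the error costs order $d\theta$ measurements.

## 3 Assumptions and Posterior Analysis

### 3.1 Assumptions

The following conditions are used in Section 4. We have not optimized the constants.

**Assumption 3.1.** We have $a\in[0,3]$, $\eta\in(0,1]$, and $z_0\in\{a,z\}$. Further, $d\ge10^6\eta^{-7}$, and $\theta_0$ is a number with $10^6\le\theta_0\le\min\{\theta,1/\eta\}$.

The two shifts give comparable solutions on the event
$$
\mathcal E=\Big\{\|W\|\le3,\ \ z_0I-W\text{ is invertible},\ \ |z-z_0|\,\|(z_0I-W)^{-1}\|\le\tfrac1{10}\Big\}.
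$$

By conditioning on the seed, we may take the algorithm to be deterministic. We may also take $A_1,A_2,\dots$ to be orthonormal. Indeed, replace each request by its normalized component orthogonal to the earlier ones. If that component vanishes, use a measurably chosen new orthogonal direction. The requested value can be recovered in either case.

### 3.2 The posterior after arbitrary measurements

Let $y_t=\langle A_t,W\rangle$, let $\mathcal F_t=\sigma(y_1,\dots,y_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. By convention, $\mathbb E_\infty F=F(W)$. Define
$$
\bar W_t=\sum_{i\le t}y_iA_i,\qquad M_t=\frac2d\sum_{i\le t}A_i^2 .
$$
Let $\mathcal B_t$ be an orthonormal basis of $\{A_1,\dots,A_t\}^\perp\subset\mathbb S^d$. For $X\in\mathbb C^{d\times d}$, set
$$
\mathcal S_t(X)=\frac2d\sum_{B\in\mathcal B_t}BXB,\qquad\Gamma_t=\mathcal S_t(I).
$$

**Lemma 3.2.**

**(a)** The $y_t$ are i.i.d. $\mathcal N(0,2/d)$. Given $\mathcal F_t$, we have $W=\bar W_t+\sqrt{2/d}\sum_{B\in\mathcal B_t}\xi_BB$ with independent standard Gaussian $\xi_B$.

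**(b)** We have $\Gamma_t=(1+1/d)I-M_t\succeq0$ and $\operatorname{tr}M_t=2t/d$.

**(c)** Let $F:\mathbb S^d\to\mathbb C$ be $L$-Lipschitz, where $F$ and $L$ may depend on $\mathcal F_t$. For $t\le t'\le\infty$ and $\delta>0$,
$$
\mathbb E_t|F-\mathbb E_tF|^2\le\frac{4L^2}d,\qquad \mathbb P\big(|\mathbb E_{t'}F-\mathbb E_tF|>L\delta\big)\le4e^{-d\delta^2/8}.
$$

**(d)** We have $\mathbb E_t[(W-\bar W_t)R]=\mathbb E_t[\mathcal S_t(R)R]$.

By (a), $u^*\Gamma_tu$ is the posterior variance of the product $Wu$. The next lemma shows that $\mathcal S_t(R)$ acts on known vectors like $g\Gamma_t$. Its error is governed by
$$
\gamma_t^2=\frac{16}{d\eta^6}\Big(1+\frac td+\|\bar W_t\|_F^2\Big).
$$

**Lemma 3.3.** For every $\mathcal F_t$-measurable $u\in\mathbb C^d$,
$$
\mathbb E_t\|u^*\mathcal S_t(R-gI)\|^2\le\eta^2\gamma_t^2\|u\|^2 .
$$

### 3.3 A posterior variance identity

**Lemma 3.4.** Let $r\in\mathbb C^d$ be $\mathcal F_t$-measurable, and put $v=Rr$ and $\bar v_t=\mathbb E_tv$. Then
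$$
\Big|\,\mathbb E_t\|v-\bar v_t\|^2-\theta\,\bar v_t^*\Gamma_t\bar v_t\Big|\le\gamma_t\,\mathbb E_t\|v\|^2 .
$$

Thus the uncertainty of the solution is about $\theta$ times the uncertainty of $W\bar v_t$, whatever measurements were made. When $\theta$ is large, the posterior mean must lie mostly in directions on which $W$ is already known. The factor $\theta$ is large in both regimes that we need.

**Lemma 3.5.** Suppose $d\ge8\eta^{-3}$.

**(a)** If $a=2+2m$ and $\eta=m/10$ with $0<m\le1/36$, then $\theta\ge1/(8\sqrt m)$.

**(b)** If $a=0$ and $\eta\le1/3$, then $\theta\ge1/(4\eta)$.

## 4 Lower Bounds and Optimality

### 4.1 Progress per epoch

We group measurements into *blocks* of length $\ell=\lfloor d/4\rfloor$, and blocks into *epochs* of $J=\lfloor\theta_0/14400\rfloor$ blocks. During a block, the posterior mean moves in a direction that earlier measurements have barely explored. The block itself can remove at most half of the uncertainty in that direction. By Lemma 3.4, the move must therefore be short. Let $c_0=1/320000$.

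**Lemma 4.1.** Suppose Assumption 3.1 holds. Let $\sigma$ be a deterministic time with $\sigma+J\ell\le3\cdot10^{-6}d^2\eta^6$. Let $r$ be $\mathcal F_\sigma$-measurable, and put $v=Rr$. Outside an event of probability at most $(12J+5)e^{-c_0d\eta^6}$, the condition $\|W\|\le3$ implies
$$
\bar v_\sigma^*\Gamma_\sigma\bar v_\sigma\le\frac{4\|v\|^2}{\theta_0},\qquad \max_{0\le j\le J}\|\bar v_{\sigma+j\ell}-\bar v_\sigma\|\le\frac{\|v\|}{20}.
$$

The lemma is homogeneous in $r$, so it applies equally to very small residuals. Revealing a residual costs at most $2d$ measurements, a small part of an epoch. Chaining epochs gives the general lower bound.

**Theorem 4.2.** Suppose Assumption 3.1 holds and $1\le N\le10^{-6}d^2\eta^6$. Let $\hat x\in\mathbb C^d$ be the output of any algorithm that makes $N$ measurements of $W$. With probability at least $1-de^{-c_0d\eta^6}-11\,\mathbb P(\mathcal E^c)$,
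$$
\|\hat x-x^\star\|\ge\frac12\exp\Big(-\frac{10^5N}{d\theta_0}\Big)\|x^\star\| .
$$

### 4.2 Complexity of quadratic problems

**Theorem 4.3.** There is a universal constant $C$ with the following property. For all $\kappa\ge C$ and $d\ge C\kappa^7$, there is a distribution over problems (1) on which every $N$-measurement algorithm with $1\le N\le d^2/(C\kappa^6)$ satisfies
$$
\|\hat x-x^\star\|\ge\frac12\exp\Big(-\frac{CN}{d\sqrt\kappa}\Big)\|x^\star\|
$$
with probability at least $1-\exp(-d/(C\kappa^6))$.

Chebyshev iteration uses $d$ measurements per step, so Theorem 4.3 proves (2). The whole matrix can be read with $d(d+1)/2$ measurements. Hence, for each fixed $\kappa\ge C$ and large $d$, the complexity is $\Theta(\min\{d\log(1/\epsilon),d^2\})$ for all $\epsilon\le1/4$.

**Corollary 4.4.** There is a universal $c>0$ such that the following holds for $L,D>0$ and $d\le N\le c\,d^{15/14}$. There is a distribution over $L$-smooth convex quadratics with $\|x^\star\|\le D$ on which every $N$-measurement algorithm satisfies
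$$
f(\hat x)-f(x^\star)\ge c\,LD^2d^2/N^2
$$
with probability at least $0.9$.

Both lower bounds extend to the corresponding classes of smooth functions under a function-value or directional-derivative oracle, since these classes contain the quadratics. They are tight there too. With $d+1$ exact values one can approximate a gradient to any precision and run Nesterov's method, restarted in the strongly convex case.

**Theorem 4.5.** There is a universal constant $C$ with the following property. For all $\kappa\ge C$ and $d\ge C\kappa^7$, there is a distribution over symmetric systems of size $2d$, with singular values in $[1,\kappa]$, on which every $N$-measurement algorithm with $1\le N\le d^2/(C\kappa^6)$ satisfies
$$
\|\hat x-x^\star\|\ge\frac12\exp\Big(-\frac{CN}{d\kappa}\Big)\|x^\star\|
$$
with probability at least $1-\exp(-d/(C\kappa^6))$. Each system is the optimality condition of a $\kappa$-smooth quadratic that is $1$-strongly convex in its first $d$ variables and $1$-strongly concave in the others.

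Chebyshev iteration on the normal equations gives the matching upper bound. Finally, we show why a hidden low-dimensional quadratic could not have produced these results. The construction sketches the inner matrix of the Woodbury formula, a device also used for preconditioning (see Dereziński and Sidford, 2025).

**Proposition 4.6.** Suppose $H=aI+E$ in (1), where $a$ and $k=\operatorname{rank}E<d$ are known. For $\epsilon\in(0,1)$, an $\epsilon$-solution can be found with probability $0.99$ from $d+O(k^2\kappa^6/\epsilon^2)$ measurements.

## 5 Conclusion

In high dimension, the costs of dimension and conditioning multiply. No adaptive choice of function values, derivatives, or linear sketches improves the worst-case measurement count of accelerated methods by more than a constant factor. Our argument needs $d$ to exceed a power of $\kappa$. It does not decide whether the complexity is $\Theta(\min\{d\sqrt\kappa\log(1/\epsilon),d^2\})$ for all $d$ and large $\kappa$. It also does not bound the number of bits needed under nonlinear compression of gradients, for which the posterior is not Gaussian.

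## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 3.2

**• Proof of (a).** We use induction on $t$. Given $\mathcal F_{t-1}$, the matrix $W-\bar W_{t-1}$ is an isotropic Gaussian vector in the span of $\mathcal B_{t-1}$, and $A_t$ is a fixed unit vector in that span. Its component along $A_t$ is $y_t\sim\mathcal N(0,2/d)$. This component is independent of the remaining components, which proves the claim at time $t$.

**• Proof of (b).** The sum $\sum_BBXB$ does not depend on the choice of orthonormal basis. The covariances $\mathbb EW_{ij}W_{kl}=(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})/d$ give
$$
\mathcal S_0(X)=\mathbb E[WXW]=\big(\operatorname{tr}(X)I+X^\top\big)/d. \tag{5}
$$
Using the basis $\{A_1,\dots,A_t\}\cup\mathcal B_t$, we obtain $\Gamma_t+M_t=\mathcal S_0(I)=(1+1/d)I$. Each $B^2$ is positive semidefinite, and $\operatorname{tr}A_i^2=1$.

**• Proof of (c).** A real $L$-Lipschitz function $G$ of a standard Gaussian vector satisfies
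$$
\operatorname{Var}G\le L^2,\qquad \mathbb Ee^{\lambda(G-\mathbb EG)}\le e^{\lambda^2L^2/2}\quad(\lambda\in\mathbb R)
$$
(Boucheron et al., 2013, Theorems 3.20 and 5.5). By (a), these apply conditionally to $\operatorname{Re}F$ and $\operatorname{Im}F$, with constant $L\sqrt{2/d}$. Adding the two variances proves the first claim.

By Jensen's inequality, the exponential moment bounds also hold for the real and imaginary parts of $\mathbb E_{t'}F-\mathbb E_tF$. Each part therefore exceeds $L\delta/\sqrt2$ in absolute value with probability at most $2e^{-d\delta^2/8}$.

**• Proof of (d).** The resolvent is smooth and bounded, with bounded derivative $\partial R/\partial\xi_B=\sqrt{2/d}\,RBR$. Gaussian integration by parts gives
$$
\mathbb E_t[(W-\bar W_t)R]=\sqrt{2/d}\sum_BB\,\mathbb E_t[\xi_BR]=\frac2d\sum_B\mathbb E_t[BRBR]=\mathbb E_t[\mathcal S_t(R)R].\qquad\square
$$

### A.2 Proof of Lemma 3.3

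**• Step 1: a norm bound.** We claim that
$$
\|\mathcal S_t(X)\|\le\frac2{\sqrt d}\|X\|_F. \tag{6}
$$
For unit vectors $u,w\in\mathbb C^d$, we have $u^*\mathcal S_t(X)w=\operatorname{tr}(XY)$ with $Y=\frac2d\sum_BBwu^*B$. Bessel's inequality gives $\sum_B|p^*Bq|^2\le1$ for all unit vectors $p,q$. Hence, for such $p,q$,
$$
|p^*Yq|\le\frac2d\sum_B|p^*Bw|\,|u^*Bq|\le\frac2d .
$$
Thus $\|Y\|_F\le\sqrt d\,\|Y\|\le2/\sqrt d$, which proves (6).

**• Step 2: the conditional variance.** By (4) and (6), each of the $d$ coordinates of $u^*\mathcal S_t(R)$ is a Lipschitz function of $W$ with constant $2\|u\|/(\sqrt d\,\eta^2)$. Lemma 3.2(c) yields
$$
\mathbb E_t\|u^*\mathcal S_t(R-\mathbb E_tR)\|^2\le\frac{16\|u\|^2}{d\eta^4}. \tag{7}
$$

**• Step 3: the conditional mean.** Let $\Pi_t$ be the orthogonal projection onto the span of $A_1,\dots,A_t$. Let $W'$ be an independent copy of $W$, and let $\mathbb E'$ integrate over $W'$ only. Then
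$$
\mathbb E_tR=\mathbb E'R(\bar W_t+W'-\Pi_tW'),\qquad gI=\mathbb E'R(W').
$$
By (4) and Jensen's inequality,
$$
\|\mathbb E_tR-gI\|_F^2\le\eta^{-4}\,\mathbb E'\|\bar W_t-\Pi_tW'\|_F^2=\eta^{-4}\big(\|\bar W_t\|_F^2+2t/d\big).
$$
Applying (6), we obtain
$$
\|u^*\mathcal S_t(\mathbb E_tR-gI)\|^2\le\frac{4\|u\|^2}{d\eta^4}\big(\|\bar W_t\|_F^2+2t/d\big).
$$
Adding this bound to (7) proves the lemma. $\square$

### A.3 Proof of Lemma 3.4

Take conditional expectations in $r=(zI-W)v$. By Lemma 3.2(d),
$$
r=(zI-\bar W_t)\bar v_t-g\Gamma_t\bar v_t-\mathbb E_t[\mathcal S_t(R-gI)v].
$$
Multiplying by $\bar v_t^*$ gives
$$
\bar v_t^*r=z\|\bar v_t\|^2-\bar v_t^*\bar W_t\bar v_t-g\,\bar v_t^*\Gamma_t\bar v_t-\rho,\qquad \rho=\mathbb E_t[\bar v_t^*\mathcal S_t(R-gI)v]. \tag{8}
$$
Since $\operatorname{Im}(v^*r)=\eta\|v\|^2$ and $r$ is $\mathcal F_t$-measurable, the left side has imaginary part $\eta\,\mathbb E_t\|v\|^2$. The two quadratic forms in (8) are real, and $\operatorname{Im}g=-\eta\theta$. Taking imaginary parts therefore gives
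$$
\mathbb E_t\|v\|^2-\|\bar v_t\|^2=\theta\,\bar v_t^*\Gamma_t\bar v_t-\operatorname{Im}\rho/\eta .
$$
The left side equals $\mathbb E_t\|v-\bar v_t\|^2$. By Cauchy–Schwarz and Lemma 3.3,
$$
|\rho|\le\eta\gamma_t\|\bar v_t\|\big(\mathbb E_t\|v\|^2\big)^{1/2}\le\eta\gamma_t\,\mathbb E_t\|v\|^2.\qquad\square
$$

### A.4 Proof of Lemma 3.5

Take the normalized trace in Lemma 3.2(d) at $t=0$. Using (5) and $WR=zR-I$, we find
$$
zg-1=\mathbb E\big[(d^{-1}\operatorname{tr}R)^2\big]+d^{-2}\,\mathbb E\operatorname{tr}R^2 .
$$
The function $d^{-1}\operatorname{tr}R$ is $d^{-1/2}\eta^{-2}$-Lipschitz. By Lemma 3.2(c), the quantity $\omega=zg-1-g^2$ satisfies
$$
|\omega|\le\frac4{d^2\eta^4}+\frac1{d\eta^2}\le\frac2{d\eta^2}\le\frac\eta4 .
$$
Multiply the definition of $\omega$ by $g^*$ and take imaginary parts. This gives
$$
\eta|g|^2-\eta\theta(1-|g|^2)=\operatorname{Im}(\omega g^*),
$$
and hence
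$$
\theta(1-|g|^2)\ge|g|\big(|g|-\tfrac14\big). \tag{9}
$$
In particular, $|g|<1$. If $|g|\ge3/4$, the right side of (9) is at least $3/8$.

**• Case (a).** We have $|1-g|^2=|(z-2)g-\omega|\le2m+\frac54\eta\le\frac94m$. Thus $|g|\ge1-\frac32\sqrt m\ge\frac34$ and $1-|g|^2\le3\sqrt m$. By (9), $\theta\ge1/(8\sqrt m)$.

**• Case (b).** We have $1-|g|^2\le|1+g^2|=|zg-\omega|\le\frac54\eta$. Thus $|g|\ge\frac34$, and (9) gives $\theta\ge3/(10\eta)\ge1/(4\eta)$. $\square$

## Appendix B: Proofs of Section 4

### B.1 Proof of Lemma 4.1

The claim is trivial when $r=0$, so we normalize $\|r\|=1$. Then $v$ is $\eta^{-2}$-Lipschitz in $W$ and $\|v\|\le\eta^{-1}$. When $\|W\|\le3$, we also have
$$
\|v\|\ge\|r\|/\|zI-W\|\ge\|r\|/7. \tag{10}
$$
Write $t_j=\sigma+j\ell$ and $\Delta_j=\bar v_{t_{j+1}}-\bar v_{t_j}$. We apply Lemma 3.2(c) with $\delta=\eta^3/200$, so that each application fails with probability at most $4e^{-c_0d\eta^6}$. Below we discard these failure events and work on $\{\|W\|\le3\}$.

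**• Step 1: the error in the identity.** By Lemma 3.2(a), $\frac d2\|\bar W_{t_J}\|_F^2$ has the $\chi^2_{t_J}$ law. Since $\mathbb Ee^{\chi_n^2/4}=2^{n/2}$,
$$
\mathbb P\big(\|\bar W_{t_J}\|_F^2>d\eta^6/32\big)\le2^{t_J/2}e^{-d^2\eta^6/256}\le e^{-c_0d\eta^6}.
$$
The norm $\|\bar W_t\|_F$ is nondecreasing in $t$, and $16(1+t_J/d)\le d\eta^6/2$. Outside the above event, we therefore have $\gamma_t\le1$ for all $t\le t_J$.

**• Step 2: the posterior mean has small $\Gamma_t$-norm.** The function $\|v\|^2$ is $2\eta^{-3}$-Lipschitz. Lemma 3.2(c) with $t'=\infty$, together with (10), gives
$$
\mathbb E_{t_j}\|v\|^2\le\|v\|^2+\tfrac1{100}\le2\|v\|^2\qquad(0\le j\le J).
$$
By Lemma 3.4 and Step 1,
$$
\bar v_{t_j}^*\Gamma_{t_j}\bar v_{t_j}\le\frac{2\,\mathbb E_{t_j}\|v\|^2}\theta\le\frac{4\|v\|^2}{\theta_0}. \tag{11}
$$
The case $j=0$ is the first claim.

**• Step 3: increments avoid the measured directions.** Fix $j<J$, put $t=t_j$, and let $F=\|M_t^{1/2}(v-\bar v_t)\|$. Since $M_t\preceq2I$, this function is $\sqrt2\,\eta^{-2}$-Lipschitz given $\mathcal F_t$. Apply the variance bound of Lemma 3.2(c) along each eigenvector of $M_t$. This gives
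$$
\mathbb E_tF^2\le\frac{4\operatorname{tr}M_t}{d\eta^4}=\frac{8t}{d^2\eta^4}\le\Big(\frac\eta{200}\Big)^2 .
$$
By Jensen's inequality, the tail bound of Lemma 3.2(c), and (10),
$$
\|M_t^{1/2}\Delta_j\|\le\mathbb E_{t_{j+1}}F\le\frac{(1+\sqrt2)\eta}{200}\le\eta\|v\|.
$$
Since $\eta^2\le1/\theta_0$, we conclude that
$$
\Delta_j^*M_{t_j}\Delta_j\le\|v\|^2/\theta_0. \tag{12}
$$

**• Step 4: increments are short.** Each $\|A_i\|\le1$, so $M_{t_{j+1}}-M_{t_j}\preceq(2\ell/d)I\preceq\frac12I$. Lemma 3.2(b) then gives
$$
\tfrac12I\preceq\Gamma_{t_{j+1}}+M_{t_j},\qquad 0\preceq\Gamma_{t_{j+1}}\preceq\Gamma_{t_j}.
$$
Combining these inequalities with (11) and (12),
$$
\tfrac12\|\Delta_j\|^2\le2\bar v_{t_{j+1}}^*\Gamma_{t_{j+1}}\bar v_{t_{j+1}}+2\bar v_{t_j}^*\Gamma_{t_j}\bar v_{t_j}+\Delta_j^*M_{t_j}\Delta_j\le\frac{17\|v\|^2}{\theta_0}. \tag{13}
$$

**• Step 5: summing the increments.** Let $p_j=\bar v_{t_j}-\bar v_\sigma$, which is $\mathcal F_{t_j}$-measurable. Lemma 3.2(c), applied to $F=p_j^*v$, gives
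$$
|p_j^*\Delta_j|\le\eta\|p_j\|/200\le\|p_j\|\,\|v\|/\theta_0 .
$$
Whenever $\|p_j\|\le\|v\|$, this bound and (13) imply
$$
\|p_{j+1}\|^2\le\|p_j\|^2+36\|v\|^2/\theta_0 .
$$
Since $p_0=0$, induction yields $\|p_j\|^2\le36J\|v\|^2/\theta_0\le\|v\|^2/400$ for all $j\le J$.

We used the tail bound $3J+1$ times and discarded one more event in Step 1. The total failure probability is at most $(12J+5)e^{-c_0d\eta^6}$. $\square$

### B.2 Proof of Theorem 4.2

**• Step 1: an augmented algorithm.** Let $n=(J-10)\ell$ and $K=\lceil N/n\rceil$. Assumption 3.1 gives
$$
10\ell\ge2d,\qquad J\ell\le2n,\qquad n\ge10^{-5}d\theta_0 .
$$
We construct a measurement sequence with $K$ epochs, starting at times $\sigma_k=kJ\ell$. Put $w_0=0$ and $r_0=b$. Given $\mathcal F_{\sigma_k}$-measurable $w_k$ and $r_k$, define $v^{(k)}=Rr_k$.

Epoch $k$ first makes the next $n$ measurements of the given algorithm, padded arbitrarily once that algorithm has stopped. It then sets
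$$
h_k=\mathbb E_{\sigma_k+n}v^{(k)},\qquad w_{k+1}=w_k+h_k,\qquad r_{k+1}=r_k-(z_0I-W)h_k .
$$
The last $10\ell$ measurements of the epoch reveal the real and imaginary parts of $Wh_k$, again with padding. Hence $r_{k+1}$ is $\mathcal F_{\sigma_{k+1}}$-measurable. All requests are orthonormalized as in Section 3.1, and $\mathcal F_t$ now refers to this augmented sequence.

By construction, $r_k=b-(z_0I-W)w_k$, and $\hat x$ is $\mathcal F_{\sigma_K}$-measurable. The total length satisfies
$$
\sigma_K\le2N+J\ell\le2N+d/\eta\le3\cdot10^{-6}d^2\eta^6 .
$$
Thus Lemma 4.1 applies to every epoch.

**• Step 2: the good event.** We require the following four conditions.

1. The event $\mathcal E$ holds.
2. We have $\mathbb P(\mathcal E^c\mid\mathcal F_t)\le1/10$ for all $t\le\sigma_K$. By Doob's maximal inequality, this fails with probability at most $10\,\mathbb P(\mathcal E^c)$.
3. None of the $K$ exceptional events of Lemma 4.1 occurs.
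4. For an $\mathcal F_{\sigma_K}$-measurable unit vector $u$ with $\hat x-w_K\in\mathbb Cu$, we have $|u^*(v^{(K)}-\mathbb E_{\sigma_K}v^{(K)})|\le\eta\|r_K\|/200$. By Lemma 3.2(c), this fails with probability at most $4e^{-c_0d\eta^6}$.

Since $K(12J+5)+4\le17\sigma_K/\ell+4\le d$, these conditions hold together with the stated probability. We assume them from now on.

Both choices of $z_0$ satisfy $|z_0-\lambda|\le|z-\lambda|$ for every real $\lambda$. Hence $\|R(z_0I-W)\|\le1$. Moreover, $|z-z_0|\,\|R\|$ is at most $1/10$ on $\mathcal E$ and at most $1$ everywhere. Condition 2 therefore implies
$$
|z-z_0|\,\|\mathbb E_tR\|\le\tfrac15\qquad(t\le\sigma_K). \tag{14}
$$

**• Step 3: induction over epochs.** We prove, for $0\le k\le K$, that
$$
\|\mathbb E_{\sigma_k}v^{(k)}\|\le\tfrac15\|v^{(k)}\|,\qquad\|v^{(k)}\|\ge(\tfrac34)^k\|v^{(0)}\|. \tag{15}
$$
For $k=0$, this follows from $\Gamma_0\succeq I$ and the first claim of Lemma 4.1.

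Suppose (15) holds for some $k<K$. The second claim of Lemma 4.1 gives
$$
\|h_k\|\le\tfrac14\|v^{(k)}\|,\qquad\|\mathbb E_{\sigma_{k+1}}v^{(k)}-h_k\|\le\tfrac1{10}\|v^{(k)}\|.
$$
The residual update can be written in two ways:
$$
v^{(k+1)}=v^{(k)}-R(z_0I-W)h_k=v^{(k)}-h_k+(z-z_0)Rh_k .
$$
The first form gives $\|v^{(k+1)}\|\ge\frac34\|v^{(k)}\|$. The second form and (14) give
$$
\|\mathbb E_{\sigma_{k+1}}v^{(k+1)}\|\le\big(\tfrac1{10}+\tfrac1{20}\big)\|v^{(k)}\|\le\tfrac15\|v^{(k+1)}\|.
$$
This proves (15).

**• Step 4: the output.** Condition 4, (10), and (15) imply $|u^*v^{(K)}|\le\frac14\|v^{(K)}\|$. The distance from $v^{(K)}$ to the line $\mathbb Cu$ is therefore at least $\frac{\sqrt{15}}4\|v^{(K)}\|$.

For every $k$,
$$
x^\star-w_k=(z_0I-W)^{-1}r_k=v^{(k)}+(z-z_0)(z_0I-W)^{-1}v^{(k)}.
$$
On $\mathcal E$, it follows that
$$
\|x^\star-w_k-v^{(k)}\|\le\tfrac1{10}\|v^{(k)}\|. \tag{16}
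$$
Using (16) at $k=K$ and at $k=0$, we obtain
$$
\|x^\star-\hat x\|\ge\Big(\frac{\sqrt{15}}4-\frac1{10}\Big)\|v^{(K)}\|\ge\frac{0.86}{1.1}\Big(\frac34\Big)^K\|x^\star\|\ge\frac12e^{-N/n}\|x^\star\|.
$$
The last step uses $K\le N/n+1$. Since $n\ge10^{-5}d\theta_0$, the theorem follows. $\square$

### B.3 Proof of Theorem 4.3

Choose
$$
m=5/\kappa,\qquad z_0=a=2+2m,\qquad\eta=m/10,\qquad\theta_0=1/(8\sqrt m).
$$
For large $C$, Lemma 3.5(a) shows that Assumption 3.1 holds, and $N$ is in the range of Theorem 4.2.

The event $\mathcal G=\{\|W\|\le2+m\}$ is contained in $\mathcal E$. On $\mathcal G$, the matrix $H=(aI-W)/m$ satisfies $I\preceq H\preceq(4/m+3)I\preceq\kappa I$. We take this Hessian, conditioned on $\mathcal G$, with right-hand side $b/m$. The minimizer is $(aI-W)^{-1}b$.

Each measurement of $H$ can be simulated by one measurement of $W$. Extend the algorithm arbitrarily to answers that cannot arise from the problem class. By Theorem 4.2 and (3), the claimed inequality fails under the conditioned law with probability at most
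$$
2\big(de^{-c_0d\eta^6}+22e^{-dm^2/4}\big).
$$
Here $\eta=1/(2\kappa)$ and $d/\kappa^6\ge C^{6/7}d^{1/7}$. For large $C$, this probability is at most $\exp(-d/(C\kappa^6))$. $\square$

### B.4 Proof of Corollary 4.4

Use the construction of Section B.3 with $\kappa=C(N/d)^2$. Its conditions hold when $d\le N\le c\,d^{15/14}$ and $c$ is small.

By Lemma 3.2(c), $|\|Rb\|^2-\theta|\le1/100$ except with probability $4e^{-c_0d\eta^6}$. On $\mathcal G$, inequality (16) at $k=0$ then gives
$$
\sqrt\theta/2\le\|(aI-W)^{-1}b\|\le2\sqrt\theta .
$$
Condition on $\mathcal G$ and on this last event. Enlarging $C$ if necessary, the error bound of Theorem 4.3 still holds with probability at least $0.9$.

Now take the Hessian $\frac L5(aI-W)$ and the right-hand side $\frac{LD}{10\sqrt\theta}\,b$. These are deterministic rescalings. The spectrum lies in $[L/\kappa,L]$, and $D/4\le\|x^\star\|\le D$. Therefore
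$$
f(\hat x)-f(x^\star)\ge\frac L{2\kappa}\|\hat x-x^\star\|^2\ge\frac{e^{-2\sqrt C}}{128\,C}\cdot\frac{LD^2d^2}{N^2}.\qquad\square
$$

### B.5 Proof of Theorem 4.5

Choose $\eta=4/\kappa$, $z_0=z=\mathrm i\eta$, and $\theta_0=1/(4\eta)$. For large $C$, Lemma 3.5(b) verifies Assumption 3.1. Here $\mathcal E=\{\|W\|\le3\}$. For real vectors $p,q$, the equation $(\mathrm i\eta I-W)(p+\mathrm iq)=b$ is equivalent to
$$
H\begin{pmatrix}p\\q\end{pmatrix}=\begin{pmatrix}0\\b/\eta\end{pmatrix},\qquad H=\begin{pmatrix}I&-W/\eta\\-W/\eta&-I\end{pmatrix}.
$$
The matrix $H^2$ is block diagonal, with both blocks equal to $I+W^2/\eta^2$. On $\mathcal E$, the singular values of $H$ therefore lie in $[1,\kappa]$. The diagonal blocks of $H$ give the stated convexity and concavity.

Each measurement of $H$ is an affine function of one measurement of $W$, and $(p,q)\mapsto p+\mathrm iq$ preserves norms. We apply Theorem 4.2 and condition on $\mathcal E$. The probability estimate is the same as in Section B.3, with $m=1$ in (3). $\square$

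### B.6 Proof of Proposition 4.6

We may assume $k\ge1$. Write $E=Q\Lambda Q^\top$, where $Q\in\mathbb R^{d\times k}$ has orthonormal columns and $\Lambda$ is diagonal and invertible. Since $k<d$, the number $a$ is an eigenvalue of $H$, so $1\le a\le\kappa$. Let $\delta=\epsilon/(2\kappa^3)$.

Draw a standard Gaussian $S\in\mathbb R^{d\times k}$. Draw $\Omega\in\mathbb R^{p\times d}$ with independent $\mathcal N(0,1/p)$ entries. Almost surely, $Q^\top S$ is invertible. The singular values of $\Omega Q$ lie within $(\sqrt k+s)/\sqrt p$ of $1$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Thus, for some $p=O(k/\delta^2)$, the matrix $\Delta=Q^\top\Omega^\top\Omega Q-I$ satisfies $\|\Delta\|\le\delta$ with probability $0.99$.

Measure $S^\top ES$, $\Omega ES$, and $S^\top Eb$, and compute
$$
y=\big(aS^\top ES+(\Omega ES)^\top\Omega ES\big)^{-1}S^\top Eb .
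$$
Then measure $ESy$ and output $\hat x=(b-ESy)/a$. This takes at most $k^2+pk+k+d$ measurements.

With $G=I+a\Lambda^{-1}$, direct substitution gives
$$
\hat x=\tfrac1a\big(I-Q(G+\Delta)^{-1}Q^\top\big)b,\qquad x^\star=\tfrac1a\big(I-QG^{-1}Q^\top\big)b .
$$
We have $\|G^{-1}\|=\|I-a(aI+\Lambda)^{-1}\|\le\kappa$ and $\kappa\delta\le1/2$. Hence $G+\Delta$ is invertible and $\|(G+\Delta)^{-1}-G^{-1}\|\le2\kappa^2\delta$. Since $\|b\|/a\le\kappa\|x^\star\|$, we conclude that $\|\hat x-x^\star\|\le2\kappa^3\delta\|x^\star\|=\epsilon\|x^\star\|$. $\square$
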